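# The Krein–Rutman theorem with respect to the quasi interior: a classification of the stable normal cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate when the quasi interior of an ordering cone can replace its interior in the strong Krein–Rutman theorem, that is, when every compact linear operator mapping the nonzero elements of the cone into its quasi interior has an eigenvector in the cone. A cone is called stable if this holds for it and for all sufficiently close ordering cones. Let $K$ be a closed normal convex cone in a real Banach space $V$, with nonempty quasi interior and admitting a strictly positive continuous linear functional. We prove that $K$ is stable in exactly three situations: $K$ has interior points; $V$ is reflexive and $K^*$ has interior points; $V$ has codimension one in its bidual and both $K^*$ and $K^{**}$ have interior points. In all other cases the theorem fails, even for nuclear operators, for some cones that contain $K$ and are arbitrarily close to it. The construction rests on a closed subspace of $\ell^1$ violating the sum rule for the quasi interior conjectured by Grad and Pop.

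**Key Words.** quasi interior, Krein–Rutman theorem, normal cone, quasi-reflexive space, quasi-efficient solution

**AMS subject classification.** 46B10, 46B40, 47B65, 90C29

## 1 Introduction and Preliminaries

Many ordering cones met in applications, the positive cones of the infinite dimensional spaces $L^p$ with $p<\infty$ among them, have empty interior but nonempty quasi interior. It is thus important to know how much of the theory of cones with interior points survives when the interior is replaced by the quasi interior. Grad and Pop [4] raised this question for weak minimality and vector duality. Their results rely on the formula
$$A+\operatorname{qi}B=\operatorname{qi}(A+B),\tag{1}$$
which they conjectured for all convex sets $A$ and $B$ with $\operatorname{qi}B\neq\emptyset$, and which was disproved by Zălinescu [17].

In this paper we take up the same question for the strong Krein–Rutman theorem [8]. It states that a compact linear operator $T$ on a Banach space $V$ has an eigenvector in the ordering cone $K$ as soon as $T(K\setminus\{0\})\subseteq\operatorname{int}K$. We ask whether $T(K\setminus\{0\})\subseteq\operatorname{qi}K$ is enough, and we call $K$ *stable* when the answer is affirmative for all ordering cones close to $K$. Our main result, Theorem 13, concerns the closed normal convex cones with nonempty quasi interior that admit a strictly positive functional. Writing $\kappa(V)=\dim(V^{**}/V)$, it states that such a cone is stable if and only if it fulfills one of the conditions

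$(S^1)\quad\big|\quad \operatorname{int}K\neq\emptyset$;

$(S^2)\quad\big|\quad \kappa(V)=0$ and $\operatorname{int}K^*\neq\emptyset$;

$(S^3)\quad\big|\quad \kappa(V)=1$, $\operatorname{int}K^*\neq\emptyset$ and $\operatorname{int}K^{**}\neq\emptyset$.

The first two conditions express the classical reasons for the existence of a positive eigenvector, namely an interior point and a weakly compact base. The third one is an exceptional case, which does occur in the space of James [5]. Once $\kappa(V)\geq2$, only an interior point gives stability. We do not characterize the individual unstable cones for which the theorem happens to hold.

Quasi interior points were used in the spectral theory of positive operators by Schaefer [14] and Sawashima [13] (see also [3, 7, 11]), while their role in optimization goes back to Borwein and Lewis [1]. For general cones, the Perron–Frobenius conclusions are usually obtained under the hypothesis that the spectral radius is positive or is a pole of the resolvent. This hypothesis is the point at issue here. The closest earlier result is de Pagter's theorem [12], by which a compact irreducible operator on a Banach lattice of dimension at least two has positive spectral radius. Compactness cannot be omitted there [15], and related results under additional hypotheses are available for some spaces that are not lattices [2]. Our classification shows that, in a separable Banach lattice whose cone has empty interior, de Pagter's conclusion is lost after an arbitrarily small enlargement of the cone.

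Our investigations are connected with [4] in two ways. The operators without positive eigenvectors come from a failure of (1) for a closed subspace $A$ of $\ell^1$ and $B=\ell^1_+$. Moreover, the existence of the eigenvector is equivalent to the solvability, with respect to quasi-efficient solutions, of some member of a natural family of linear vector optimization problems.

The paper is organized as follows. The rest of this section fixes the framework. In Section 2 we isolate the obstruction to the existence of an eigenvector and show that each of the three conditions excludes it. In Section 3 we turn this obstruction into operators without positive eigenvectors. Section 4 contains the classification, and Section 5 applies it to particular cones and to vector optimization problems. Some open questions are collected at the end.

Let $V\neq\{0\}$ be a real Banach space, regarded as a subspace of its bidual $V^{**}$. All interiors are taken in the norm topology. The *spectral radius* of a bounded linear operator $T:V\to V$ is $r(T)=\lim_j\|T^j\|^{1/j}$. We write $\mathbb N=\{0,1,\dots\}$ and denote by $e_n$ the unit vectors of $\ell^1=\ell^1(\mathbb N)$.

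The *quasi interior* of a convex set $U\subseteq V$ is
$$\operatorname{qi}U=\{x\in U:\operatorname{cl}(\operatorname{cone}(U-x))=V\}.$$
For a convex cone $K\subseteq V$ we consider the *dual cone* $K^*=\{x^*\in V^*:\langle x^*,x\rangle\geq0\ \forall x\in K\}$, the cone $K^{**}=(K^*)^*\subseteq V^{**}$, and the set of *strictly positive functionals*
$$K^{*0}=\{x^*\in K^*:\langle x^*,x\rangle>0\ \forall x\in K\setminus\{0\}\}.$$
We write $x\leqq_K y$ if $y-x\in K$. An *ordering cone* is a closed convex pointed cone different from $\{0\}$. The cone $K$ is *generating* if $K-K=V$. It is *normal*, with constant $\nu\geq1$, if $\|x\|+\|y\|\leq\nu\|x+y\|$ for all $x,y\in K$.

**Remark 1** Let $K\subseteq V$ be a convex cone with $\{0\}\neq K\neq V$. The following facts are standard.

(a) An element $x\in K$ lies in $\operatorname{qi}K$ if and only if $\langle x^*,x\rangle>0$ for all $x^*\in K^*\setminus\{0\}$. If $\operatorname{qi}K\neq\emptyset$, then $K-K$ is dense.

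(b) One has $x^*\in\operatorname{int}K^*$ if and only if $\inf\{\langle x^*,x\rangle:x\in K,\|x\|=1\}>0$, and in this case $K$ is normal. If $K$ is closed, one has $x\in\operatorname{int}K$ if and only if $\inf\{\langle x^*,x\rangle:x^*\in K^*,\|x^*\|=1\}>0$.

(c) If $\overline x\in\operatorname{qi}K$ and $(x_m^*)\subseteq K^*$ is bounded with $\langle x_m^*,\overline x\rangle\to0$, then $(x_m^*)$ is weak\* null. Indeed, by (a) its only weak\* cluster point is $0$.

(d) If $V$ is separable and $K$ is an ordering cone with $K-K$ dense, then $\operatorname{qi}K\neq\emptyset$ and $K^{*0}\neq\emptyset$ (cf. [3, Theorem 2.6]).

We use the weak form of the Krein–Rutman theorem [8], which reads as follows.

**Theorem 1** *Let $K$ be an ordering cone with $K-K$ dense and $T$ a compact linear operator with $T(K)\subseteq K$ and $r(T)>0$. Then $r(T)$ is an eigenvalue of $T$ and of $T^*$, with eigenvectors in $K$ and $K^*$, respectively.*

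Following Walkup and Wets [16], we measure the distance between two closed convex cones by
$$\rho(K,L)=\max\{\operatorname{ex}(K,L),\operatorname{ex}(L,K)\},\qquad \operatorname{ex}(K,L)=\sup\{\operatorname{dist}(x,L):x\in K,\ \|x\|\leq1\}.$$
We include the short proof of the known properties of $\rho$ that we need.

**Proposition 2** *Let $K,L,M\subseteq V$ be closed convex cones. Then*

*(a) $\rho(K^*,L^*)=\rho(K,L)$;*

*(b) $\rho(K,M)\leq\rho(K,L)+\rho(L,M)+\rho(K,L)\rho(L,M)$;*

*(c) if $\operatorname{int}K\neq\emptyset$ and $\rho(K,L)$ is small enough, then $\operatorname{int}L\neq\emptyset$;*

*(d) if $K$ is normal with constant $\nu$ and $\rho(K,L)<1/(1+\nu)$, then $L$ is normal.*

**Proof.** By the Hahn–Banach theorem,
$$\operatorname{dist}(x,L)=\sup_{x^*\in L^*,\,\|x^*\|\leq1}\langle -x^*,x\rangle,\qquad \operatorname{dist}(x^*,K^*)=\sup_{x\in K,\,\|x\|\leq1}\langle -x^*,x\rangle .$$
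Hence $\operatorname{ex}(K,L)=\operatorname{ex}(L^*,K^*)$, which gives (a). Assertion (b) follows from the triangle inequality.

For (c), take a ball with center $x$ and radius $t>0$ contained in both $K$ and the unit ball. Then $\langle x^*,x\rangle\geq t-\rho(K,L)$ for every unit vector $x^*\in L^*$, so $x\in\operatorname{int}L$ when $\rho(K,L)<t$.

For (d), let $\rho(K,L)<t<1/(1+\nu)$. Approximating $x,y\in L$ by elements of $K$ within $t\|x\|$ and $t\|y\|$, one gets $(1-t-\nu t)(\|x\|+\|y\|)\leq\nu\|x+y\|$. ∎

## 2 The Krein–Rutman property

Throughout this section $K\subseteq V$ is an ordering cone.

**Definition 1** A bounded linear operator $T:V\to V$ is *positivity improving* with respect to $K$ if $T(K\setminus\{0\})\subseteq\operatorname{qi}K$.

**Definition 2** The cone $K$ has the *Krein–Rutman property* if every compact positivity improving operator has an eigenvector in $K$. It is *stable* if there is an $\varepsilon>0$ such that every ordering cone $L$ with $\rho(K,L)<\varepsilon$ has the Krein–Rutman property.

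**Remark 2** (a) Positivity improving operators exist if and only if $\operatorname{qi}K\neq\emptyset$ and $K^{*0}\neq\emptyset$. Indeed, the adjoint of such an operator maps $K^*\setminus\{0\}$ into $K^{*0}$, and conversely an operator of rank one will do.

(b) A compact positivity improving operator $T$ has an eigenvector in $K$ if and only if $r(T)>0$. One implication is Theorem 1. For the other, $Tx=\lambda x$ with $x\in K\setminus\{0\}$ gives $\lambda x\in\operatorname{qi}K\subseteq K\setminus\{0\}$, so $\lambda>0$.

The obstruction to the Krein–Rutman property is the following joint degeneracy of $K$ and $K^*$:

$$(D)\quad\left|\ \begin{array}{l}\text{there are sequences of unit vectors }(\varphi_m)_{m\in\mathbb N}\subseteq K^*\text{ and }(x_n)\subseteq K\text{ such that}\\ \varphi_0\in K^{*0},\ (\varphi_m)\text{ is weak}^*\text{ null and }\lim_{n}\langle\varphi_m,x_n\rangle=0\text{ for every }m.\end{array}\right.$$

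Compactness is not needed for the next statement.

**Theorem 3** *If there is a positivity improving operator $T$ with $r(T)=0$, then $K$ fulfills $(D)$.*

**Proof.** Fix $x\in K\setminus\{0\}$ and $x^*\in K^*\setminus\{0\}$. As $r(T)=0$, for $n,m\geq1$ one can define
$$v_n=\sum_{j\geq0}n^jT^jx\in K,\qquad h_m=\sum_{j\geq0}m^j(T^*)^jx^*\in K^*,\qquad g_m=T^*h_m .$$
Since $v_n-nTv_n=x$, we have $v_n\neq0$ and
$$0\leq\langle g_m,v_n\rangle=\langle h_m,Tv_n\rangle\leq\|h_m\|\,\|v_n\|/n .$$
Since $g_m-mT^*g_m=T^*x^*\in K^{*0}$, we have $g_m\in K^{*0}$ and
$$0\leq\langle g_m,Tx\rangle\leq\|g_m\|\,\|x\|/m.$$
As $Tx\in\operatorname{qi}K$, the sequence $(g_m/\|g_m\|)$ is weak\* null by Remark 1(c). Thus $(D)$ holds with $\varphi_m=g_{m+1}/\|g_{m+1}\|$ and $x_n=v_n/\|v_n\|$. ∎

**Proposition 4** *Let $K$ fulfill $(D)$. Then $\operatorname{int}K=\emptyset$. If $\operatorname{int}K^*\neq\emptyset$, then $\kappa(V)\geq1$. If both $\operatorname{int}K^*$ and $\operatorname{int}K^{**}$ are nonempty, then $\kappa(V)\geq2$.*

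**Proof.** The first assertion follows from Remark 1(b), because $(\varphi_m)$ is weak\* null.

Let $h\in\operatorname{int}K^*$ and let $z\in V^{**}$ be a weak\* cluster point of $(x_n)$. Then $\langle z,h\rangle>0$ and $\langle z,\varphi_m\rangle=0$ for all $m$. If $z$ belonged to $V$, it would lie in $K\setminus\{0\}$, contradicting $\varphi_0\in K^{*0}$. Hence $\kappa(V)\geq1$.

Every element of $V+\mathbb Rz$ tends to $0$ along $(\varphi_m)$. By Remark 1(b), applied to $K^*$, no interior point of $K^{**}$ does so. If such a point exists, then $V^{**}\neq V+\mathbb Rz$. ∎

**Corollary 5** *If $K$ fulfills one of the conditions $(S^i)$, $i\in\{1,2,3\}$, then every positivity improving operator has positive spectral radius, and $K$ is stable.*

**Proof.** The first assertion follows from Theorem 3 and Proposition 4, and it implies the Krein–Rutman property by Remark 2(b). By Proposition 2(a) and (c), each condition $(S^i)$ passes from $K$ to all sufficiently close cones. ∎

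The third condition is not covered by the first two. The next example is inspired by the closed convex sets with empty interior that contain a translate of every compact set, found in nonreflexive spaces by Matoušková and Stegall [9].

**Example 1** Let $\mathcal J$ be the James space, consisting of the real null sequences $x$ for which
$$\|x\|=\sup\Big\{\Big(\sum_{i=1}^{l}(x_{n_i}-x_{n_{i-1}})^2\Big)^{1/2}:\ l\geq1,\ n_0<\dots<n_l\Big\}<+\infty .$$
The finitely supported sequences are dense in $\mathcal J$, one has $|x_n|\leq\|x\|$, and $\kappa(\mathcal J)=1$ (cf. [5]). Consider the ordering cone
$$K_{\mathcal J}=\{x\in\mathcal J:\ x_n\geq0\ \forall n\in\mathbb N,\ \|x\|\leq3x_0\}.$$
Its interior is empty, as its elements are null sequences and $\|e_n\|\leq\sqrt2$. The functional $x\mapsto x_0$ lies in $\operatorname{int}K_{\mathcal J}^*$, so the cone is normal.

The vectors $s_n=e_0+\dots+e_n$ have norm $1$. If $y$ is finitely supported and $\|y\|\leq1/2$, then $s_n+y\in K_{\mathcal J}$ for all large $n$. Hence $K_{\mathcal J}-K_{\mathcal J}$ is dense, and $\operatorname{qi}K_{\mathcal J}\neq\emptyset$ by Remark 1(d). Moreover, any weak\* cluster point $s\in\mathcal J^{**}$ of $(s_n)$ satisfies $\langle s,x^*\rangle\geq\|x^*\|/2$ for all $x^*\in K_{\mathcal J}^*$. Thus $K_{\mathcal J}$ fulfills $(S^3)$, but neither $(S^1)$ nor $(S^2)$.

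## 3 Cones without the Krein–Rutman property

In this section we prove a converse of Theorem 3 for normal cones, up to an arbitrarily small enlargement. We first build a model in $\ell^1$ and then transfer it to the given cone.

For $j\in\mathbb N$ put $p_j=j^2+2j$ and $q_j=j^2+3j+1$, so that $p_j<q_j<p_{j+1}$. Let $P=\{p_j:j\in\mathbb N\}$ and $J=\mathbb N\setminus P$. We denote by $\ell^1(P)$ and $\ell^1(J)$ the corresponding coordinate subspaces of $\ell^1$.

It is known from the work of Nikol'skii [10] that a quasinilpotent weighted shift may have invariant subspaces other than the obvious ones. We need such a subspace in a prescribed position.

**Lemma 6** *Let $0<\varepsilon\leq1$ and $0<\gamma_n\leq1$ for $n\in\mathbb N$. There exist weights $w_n\in(0,\gamma_n]$ and a closed subspace $N\subseteq\ell^1$ such that*

*(a) $N$ is invariant under the weighted shift $W:\ell^1\to\ell^1$, $We_n=w_ne_{n+1}$;*

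*(b) for each $j\in\mathbb N$ there is a $d_j\in N$ whose first nonzero coordinate has index $j$ and is positive;*

*(c) $\ell^1=N\oplus\ell^1(J)$, and the bounded projection $Q$ onto $\ell^1(J)$ along $N$ satisfies $\sum_j\|Qe_{p_j}-e_{q_j}\|\leq\varepsilon$.*

**Proof.** The blocks $\Lambda_i=\{p_i-i,\dots,q_i\}$, $i\in\mathbb N$, partition $\mathbb N$. Each $\Lambda_i$ consists of two runs of $i+1$ consecutive indices, ending at $p_i$ and at $q_i$.

Let $\tau=\varepsilon/48$. Choose first the whole sequence $(\delta_i)$ and then the sequence $(\eta_i)$, with $0<\delta_i,\eta_i\leq\min_{n\in\Lambda_i}\gamma_n$, such that
$$\delta_{i+1}\leq\tau2^{-i}\delta_i\qquad\text{and}\qquad \eta_i\leq\frac{\tau2^{-j}\delta_j^{\,j+1}}{j}\quad\text{for }1\leq j\leq p_{i+1}.\tag{2}$$
Set $w_{p_i}=w_{q_i}=\eta_i$ and $w_n=\delta_i$ for the other $n\in\Lambda_i$. Define
$$d=\sum_{i\geq0}\delta_i(e_{p_i-i}-e_{q_i-i}),\qquad d_j=\delta_j^{-j-1}W^jd,$$
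and let $N$ be the closed linear hull of the vectors $d_j$. Then (a) is clear, and (b) holds because the coordinate of $d$ with index $0$ is $\delta_0>0$.

Fix $j$ and consider the terms $t_i=\delta_iW^j(e_{p_i-i}-e_{q_i-i})$ of $W^jd$. For $i\geq j$ only the weight $\delta_i$ is involved. Thus $t_j=\delta_j^{\,j+1}(e_{p_j}-e_{q_j})$ and, by (2),
$$\delta_j^{-j-1}\sum_{i>j}\|t_i\|=2\sum_{i>j}(\delta_i/\delta_j)^{j+1}\leq4\tau2^{-j}.$$

Now let $i<j$ and $n\in\{p_i-i,q_i-i\}$. The interval $\{n,\dots,n+j-1\}$ contains the end of a run. Let $\Lambda_l$ be the block of the last such end it contains. Then $n+j-1<p_{l+1}$, so $j\leq p_{l+1}$. As all weights are at most $1$, (2) gives
$$\|W^je_n\|\leq\eta_l\leq\tau2^{-j}\delta_j^{\,j+1}/j .$$
Hence $\delta_j^{-j-1}\sum_{i<j}\|t_i\|\leq2\tau2^{-j}$. Altogether,
$$d_j=e_{p_j}-e_{q_j}+r_j\qquad\text{with }\|r_j\|\leq6\tau2^{-j}.$$

Define operators $H$ and $H_0$ on $\ell^1$ by $He_{p_j}=d_j$, $H_0e_{p_j}=e_{p_j}-e_{q_j}$ and $He_n=H_0e_n=e_n$ for $n\in J$. Then $\|H_0^{-1}\|=2$ and $\|H-H_0\|\leq1/8$, so $H$ is invertible with $\|H^{-1}\|\leq4$. Consequently $N=H(\ell^1(P))$ and $\ell^1=N\oplus\ell^1(J)$. The projection $Q$ is $H^{-1}$ followed by the coordinate projection onto $\ell^1(J)$, so $\|Q\|\leq4$. Finally, $Qd_j=0$ yields $Qe_{p_j}-e_{q_j}=-Qr_j$, and (c) follows. ∎

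The link between the model and the cone is a biorthogonal system provided by $(D)$. No bound on its functionals is required.

**Lemma 7** *Let the ordering cone $K$ fulfill $(D)$, let $\overline x\in\operatorname{qi}K$ be a unit vector and $0<\varepsilon\leq1$. There exist $u_n\in V$, $f_n\in K^*$ and unit vectors $k_n\in K$, $n\in\mathbb N$, such that*

*(a) $\langle f_m,u_n\rangle$ equals $1$ for $m=n$ and $0$ otherwise, and $f_0\in K^{*0}$;*

*(b) $\sum_n\|u_n-k_n\|\leq\varepsilon$;*

*(c) $\overline x=\sum_n\langle f_n,\overline x\rangle u_n$, the series being absolutely convergent.*

**Proof.** Let $\tau=\varepsilon/18$ and $\tau_n=\tau4^{-n}$. We start with $k_0=v_0=\overline x$ and $f_0=\varphi_0/\langle\varphi_0,\overline x\rangle$.

Suppose that $v_j$ and $f_j$ are defined for $j<n$, each $f_j$ being a positive multiple of some $\varphi_m$. Take $t\in(0,\tau_n]$ with $t\|f_j\|\leq\tau_n/2$ for $j<n$. By $(D)$ there are an index $m$ and a unit vector $k_n\in K$ such that
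$$|\langle\varphi_m,v_j\rangle|\leq t\tau_n/2\quad\text{and}\quad0\leq\langle f_j,k_n\rangle\leq\tau_n/2\qquad\text{for }j<n.$$
Choose a unit vector $z\in V$ with $\langle\varphi_m,z\rangle\geq1/2$ and put $v_n=k_n+tz$. Then $\langle\varphi_m,v_n\rangle\geq t/2$, and we set $f_n=\varphi_m/\langle\varphi_m,v_n\rangle$. In this way
$$\|v_n-k_n\|\leq\tau_n,\quad\langle f_n,v_n\rangle=1,\quad|\langle f_j,v_n\rangle|\leq\tau_n,\quad|\langle f_n,v_j\rangle|\leq\tau_n\qquad(j<n).$$

The off-diagonal entries of the matrix $G=(\langle f_m,v_n\rangle)_{m,n}$ are therefore at most $\tau2^{-m-n}$ in modulus. As an operator on $\ell^1$ it satisfies $\|(G-I)e_n\|\leq2\tau2^{-n}$, so it is invertible with $\|G^{-1}\|\leq2$.

Define $Y:\ell^1\to V$ by $Ye_n=v_n$, so that $\|Y\|\leq2$, and put $u_n=YG^{-1}e_n$. Since $\langle f_m,Ya\rangle=(Ga)_m$ for all $a\in\ell^1$, we get (a). From $u_n-v_n=-YG^{-1}(G-I)e_n$ it follows that $\|u_n-k_n\|\leq9\tau2^{-n}$, which gives (b). Finally, (c) is the identity $\overline x=YG^{-1}(Ge_0)$. ∎

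We enlarge cones in the following way.

**Definition 3** A cone $L$ is an *$\varepsilon$-extension* of the ordering cone $K$ if
$$L=\operatorname{cl}\Big\{k+\sum_{n\geq0}a_ny_n:\ k\in K,\ a\in\ell^1_+\Big\},$$
where the vectors $y_n\in V$ satisfy $\sum_n\|y_n-k_n\|\leq\varepsilon$ for some unit vectors $k_n\in K$.

**Lemma 8** *Let $K$ be a normal ordering cone with constant $\nu$ and $L$ an $\varepsilon$-extension of $K$, where $0<\varepsilon\leq1/(8\nu^2)$. Then $L$ is a normal ordering cone and $\rho(K,L)\leq2\nu\varepsilon$. Moreover, for $x=k+\sum_na_ny_n$ as in Definition 3,*
$$\|k\|\leq2\nu\|x\|,\qquad\sup_na_n\leq2\nu\|x\|,\qquad\operatorname{dist}(x,K)\leq\sum_na_n\|y_n-k_n\|.\tag{3}$$

**Proof.** Let $x'=k+\sum_na_nk_n\in K$. By normality, $\|k\|$ and all $a_n$ are at most $\nu\|x'\|$. Hence
$$\|x-x'\|\leq\sum_na_n\|y_n-k_n\|\leq\nu\varepsilon\|x'\|\leq\|x'\|/2,$$
so $\|x'\|\leq2\|x\|$. This proves (3) and, as $K\subseteq L$, the estimate for $\rho(K,L)$. By Proposition 2(d), the cone $L$ is normal and thus pointed. ∎

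**Theorem 9** *Let $K$ be a normal ordering cone with constant $\nu$ that fulfills $(D)$ and has nonempty quasi interior, and let $0<\varepsilon\leq1/(8\nu^2)$. Then there are an $\varepsilon$-extension $L$ of $K$ and a nuclear operator $T$ such that $T(L\setminus\{0\})\subseteq\operatorname{qi}L$ and $r(T)=0$. In particular, $L$ does not have the Krein–Rutman property.*

**Proof.** *The cone.* Fix a unit vector $\overline x\in\operatorname{qi}K$. Apply Lemma 7 with $\varepsilon/4$ and relabel the resulting system by the infinite set $J$, as $(u_n,f_n,k_n)_{n\in J}$. One of the $f_n$ is strictly positive. Next apply Lemma 6 with $\varepsilon/4$, taking $\gamma_n=2^{-n}/(1+\|f_n\|)$ for $n\in J$ and $\gamma_n=2^{-n}$ for $n\in P$.

Define $U:\ell^1(J)\to V$ by $Ue_n=u_n$, so that $\|U\|\leq2$. Put
$$\Pi=UQ:\ell^1\to V,\qquad y_n=\Pi e_n\quad(n\in\mathbb N).$$
Then $\Pi(N)=\{0\}$ and $y_n=u_n$ for $n\in J$. With $k_{p_j}:=k_{q_j}$ we have
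$$\sum_{n\in\mathbb N}\|y_n-k_n\|\leq\frac\varepsilon4+\sum_{j}\big(2\|Qe_{p_j}-e_{q_j}\|+\|u_{q_j}-k_{q_j}\|\big)\leq\varepsilon .$$
Thus $L=\operatorname{cl}(K+\Pi(\ell^1_+))$ is an $\varepsilon$-extension of $K$.

*The operator.* The mapping
$$F:V\to\ell^1,\qquad Fx=\sum_{n\in J}w_n\langle f_n,x\rangle e_{n+1},$$
is nuclear, maps $K\setminus\{0\}$ into $\ell^1_+\setminus\{0\}$, and satisfies $FU=W$ on $\ell^1(J)$. Let $S=\Pi F$. As $W(N)\subseteq N$, one has $QWQ=QW$, and therefore
$$S\Pi=UQ\,FU\,Q=UQWQ=\Pi W.\tag{4}$$
Hence $S^{j+1}=\Pi W^jF$. Since $\|W^j\|\leq2^{-j(j-1)/2}$, we get $r(S)=0$. The operator
$$T=\sum_{j\geq1}S^j=S(I-S)^{-1}$$
is nuclear, and $T^j=S^j(I-S)^{-j}$ shows that $r(T)=0$.

*The inclusion $S(L\setminus\{0\})\subseteq\Pi(\ell^1_+\setminus\{0\})$.* Let $x\in L\setminus\{0\}$ be the limit of the vectors $x^i=k^i+\Pi a^i$, with $k^i\in K$ and $a^i\in\ell^1_+$. By (3), the sequence $(k^i)$ is bounded in $V$ and $(a^i)$ is bounded in $\ell^\infty$. As $F$ is compact, we may assume that $Fk^i\to c\in\ell^1_+$ and that $a^i\to a\in\ell^\infty_+$ coordinatewise.

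By (4), $Sx^i=\Pi(Fk^i+Wa^i)$. Since $\sum_nw_n<\infty$, dominated convergence gives
$$Sx=\Pi\Big(c+\sum_nw_na_ne_{n+1}\Big).$$
This settles the case $a\neq0$. If $a=0$, then (3) and dominated convergence yield $\operatorname{dist}(x^i,K)\to0$. In that case $x\in K\setminus\{0\}$, and $Sx=\Pi(Fx)$ with $Fx\in\ell^1_+\setminus\{0\}$.

*The inclusion $T(L\setminus\{0\})\subseteq\operatorname{qi}L$.* Let $x\in L\setminus\{0\}$ and write $Sx=\Pi b$ with $b\in\ell^1_+\setminus\{0\}$. By (4),
$$Tx=\Pi\Big(\sum_{j\geq0}W^jb\Big)\in L,$$
and all but finitely many coordinates of $\sum_jW^jb$ are positive.

Let $x^*\in L^*$ with $\langle x^*,Tx\rangle=0$. The numbers $\langle x^*,y_n\rangle$ are nonnegative, so they vanish for all large $n$. Suppose that not all of them vanish, and let $j$ be the largest index with $\langle x^*,y_j\rangle>0$. By Lemma 6(b),
$$0=\langle x^*,\Pi d_j\rangle=(d_j)_j\,\langle x^*,y_j\rangle>0,$$
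a contradiction. Thus $x^*$ vanishes at every $y_n$, and $\langle x^*,\overline x\rangle=0$ by Lemma 7(c). As $x^*\in K^*$ and $\overline x\in\operatorname{qi}K$, we get $x^*=0$. By Remark 1(a), $Tx\in\operatorname{qi}L$.

The last assertion of the theorem follows from Remark 2(b). ∎

**Remark 3** The construction depends on the failure of (1). Let $c=\sum_{j\geq1}W^je_0$, all of whose coordinates except the one with index $0$ are positive. The argument with the vectors $d_j$ shows that $c\in\operatorname{qi}(N+\ell^1_+)$. If (1) held for $A=N$ and $B=\ell^1_+$, there would be an $a\in\ell^1$ with positive coordinates such that $Ty_0=\Pi c=\Pi a$. This would give $a_0^{\,j}y_0\leqq_LT^jy_0$ for all $j$, and thus $r(T)\geq a_0>0$.

**Remark 4** For separable $V$ one can also achieve that no closed face of $L$ other than $\{0\}$ and $L$ is invariant under $T$. Take $\overline x$ proportional to $\sum_n2^{-n}z_n$, where $(z_n)$ is dense in $\{x\in K:\|x\|\leq1\}$. A closed face containing some $Tx$, $x\in L\setminus\{0\}$, contains $y_n$ for all large $n$. If it contains $y_n$ for all $n>j$, then it contains $\Pi d_j^-=\Pi d_j^+$, and hence $y_j$. So it contains all $y_n$, then $\overline x$, then all $z_n$, and therefore equals $L$.

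For extensions, $(D)$ is the exact obstruction.

**Corollary 10** *Let $K$ be a normal ordering cone with constant $\nu$ and nonempty quasi interior, and let $0<\varepsilon\leq1/(8\nu^2)$. All $\varepsilon$-extensions of $K$ have the Krein–Rutman property if and only if $K$ does not fulfill $(D)$.*

**Proof.** One implication is Theorem 9. Conversely, let an $\varepsilon$-extension $L$ lack the property. By Remark 2(b) and Theorem 3, it fulfills $(D)$ with some $(\varphi_m)\subseteq L^*\subseteq K^*$. By density, there are unit vectors $x^i=k^i+\sum_na^i_ny_n$ with $\lim_i\langle\varphi_m,x^i\rangle=0$ for every $m$. As $\langle\varphi_0,y_n\rangle>0$, we get $\lim_ia_n^i=0$ for each $n$. Then $\operatorname{dist}(x^i,K)\to0$ by (3), so $K$ fulfills $(D)$. ∎

## 4 General classification result

When $\operatorname{int}K^*\neq\emptyset$, condition $(D)$ may fail for $K$ and still hold for cones arbitrarily close to it. The next two lemmas show that this happens whenever Proposition 4 leaves room for it. The first one uses James' construction of triangular sequences in nonreflexive spaces [6].

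**Lemma 11** *Let $K$ be an ordering cone with $\operatorname{int}K^*\neq\emptyset$. Assume that there are $s\in V^{**}\setminus V$ and a weak\* null sequence of unit vectors $(\psi_m)\subseteq K^*$ with $\langle s,\psi_m\rangle\to0$. Then there are normal ordering cones $M\supseteq K$ fulfilling $(D)$ with $\rho(K,M)$ arbitrarily small.*

**Proof.** Take $h\in K^*$ with $\langle h,x\rangle\geq\|x\|$ for all $x\in K$, a unit vector $b\in K$ and $0<\varepsilon<1/(2\|h\|)$. By Remark 1(b), $\operatorname{int}K=\emptyset$. So there are $b'\in V\setminus K$ with $\|b'-b\|<\varepsilon$ and $g\in K^*$ with $\langle g,b'\rangle<0$. For small $t>0$ the element $z=b'+ts\in V^{**}\setminus V$ satisfies
$$\|z-b\|<\varepsilon,\qquad\langle z,g\rangle<0<\langle z,h\rangle,\qquad\langle z,\psi_m\rangle\to0 .$$

We add to each $\psi_m$ a nonnegative multiple of $g$ or of $h$ so as to obtain $\langle z,\psi_m\rangle=0$. These multiples tend to $0$, so the new sequence $(\psi_m)\subseteq K^*$ is weak\* null and $\|\psi_m\|\to1$. Likewise, adding to $h$ a positive multiple of $g$ gives a functional $\varphi_0$ with $\langle z,\varphi_0\rangle=0$ and $\langle\varphi_0,x\rangle\geq\|x\|$ for all $x\in K$.

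Fix $0<\theta<\operatorname{dist}(z,V)$. For $n\geq1$ we choose recursively $\chi_n\in V^*$, $\varphi_n\in K^*$ and $z_n\in V$, in this order, such that

(i) $\|\chi_n\|\leq1$, $\langle z,\chi_n\rangle>\theta$ and $\langle\chi_n,z_j\rangle=0$ for $1\leq j<n$;

(ii) $\varphi_n=\psi_{m_n}+\varphi_0/n$ for some $m_n\geq n$, and $\langle\varphi_n,z_j\rangle>0$ for $1\leq j<n$;

(iii) $\|z_n-b\|<\varepsilon$, $\ 0<\langle\varphi_j,z_n\rangle<1/n$ for $0\leq j\leq n$, and $\langle\chi_j,z_n\rangle>\theta$ for $1\leq j\leq n$.

Step (i) is possible because the norm of $z$ on the annihilator of $E=\operatorname{lin}\{z_j:j<n\}$ equals $\operatorname{dist}(z,E)>\theta$. Step (ii) is possible because $\langle\varphi_0,z_j\rangle>0$ and $(\psi_m)$ is weak\* null. For (iii), Helly's lemma applied to $z-b$ gives an $x\in V$ with $\|x-b\|<\varepsilon$ that agrees with $z$ on $\varphi_0,\dots,\varphi_n,\chi_1,\dots,\chi_n$. As $\langle z,\varphi_j\rangle=0<\langle\varphi_j,b\rangle$, one can take $z_n=x+\eta b$ with $\eta>0$ small.

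Let $M$ be the closure of the set of finite sums $x=k+\sum_na_nz_n$ with $k\in K$ and $a_n\geq0$. For such a sum,
$$\langle h,x\rangle\geq\|k\|+\frac12\sum_na_n,\qquad\operatorname{dist}(x,K)\leq\varepsilon\sum_na_n .\tag{5}$$
Hence $\rho(K,M)\leq2\varepsilon\|h\|$. As $(z_n)$ is bounded, (5) also gives $h\in\operatorname{int}M^*$, so $M$ is a normal ordering cone. By (ii) and (iii), all $\varphi_n$ belong to $M^*$.

We claim that $\varphi_0\in M^{*0}$. Let $x=\lim_i(k^i+\sum_na_n^iz_n)\in M$ satisfy $\langle\varphi_0,x\rangle=0$. Then $k^i\to0$ and $\lim_ia^i_n=0$ for each $n$. By (5) we may assume that $\sum_na^i_n\to\alpha\geq0$. From (i) and (iii) we get $\langle\chi_j,x\rangle\geq\theta\alpha$ for every $j$. On the other hand, $x$ lies in the closed linear hull of $(z_n)$, so $\langle\chi_j,x\rangle\to0$ by (i). Thus $\alpha=0$ and $x=0$.

Finally, $(\varphi_n)$ is weak\* null with $\|\varphi_n\|\to1$, and $\|z_n\|\geq1/2$. By (iii), the normalized sequences show that $M$ fulfills $(D)$. ∎

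**Lemma 12** *Let $K$ be an ordering cone with $\operatorname{qi}K\neq\emptyset$ and $\operatorname{int}K=\emptyset$. Then $K^*$ contains a weak\* null sequence of unit vectors $(\psi_m)$. If $\kappa(V)\geq2$, or if $\kappa(V)=1$ and $\operatorname{int}K^{**}=\emptyset$, the sequence can be chosen so that $\langle s,\psi_m\rangle\to0$ for some $s\in V^{**}\setminus V$.*

**Proof.** Let $\overline x\in\operatorname{qi}K$. By Remark 1(b) there are unit vectors $\psi_m\in K^*$ with $\langle\psi_m,\overline x\rangle\to0$. They form a weak\* null sequence by Remark 1(c).

If $\kappa(V)\geq2$, take $s_1,s_2\in V^{**}$ linearly independent modulo $V$. Pass to a subsequence along which both $\langle s_1,\psi_m\rangle$ and $\langle s_2,\psi_m\rangle$ converge. A suitable nontrivial linear combination $s$ of $s_1$ and $s_2$ then has the required property.

In the other case fix any $s\in V^{**}\setminus V$. For $m\geq1$ neither of the points $m\overline x\pm s$ is interior to $K^{**}$. So there are unit vectors $\psi_m^\pm\in K^*$ with
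$$m\langle\psi^\pm_m,\overline x\rangle\pm\langle s,\psi_m^\pm\rangle<1/m .$$
Both sequences are weak\* null by Remark 1(c). Passing to subsequences, we have $\langle s,\psi_m^+\rangle\to-\alpha$ and $\langle s,\psi_m^-\rangle\to\beta$ with $\alpha,\beta\geq0$.

If $\beta=0$, take $(\psi_m^-)$. Otherwise, the weak\* lower semicontinuity of the norm provides $l_m\geq m$ with $\|\beta\psi_m^++\alpha\psi^-_{l_m}\|\geq\beta/2$, and it suffices to normalize these functionals. ∎

Now we can give the main statement. By Remark 2(a), its two nonemptiness hypotheses only require that positivity improving operators exist. By Remark 1(d), they hold whenever $V$ is separable and $K-K$ is dense.

**Theorem 13** *Let $K$ be a normal ordering cone in a real Banach space $V$ with $\operatorname{qi}K\neq\emptyset$ and $K^{*0}\neq\emptyset$. Then $K$ is stable if and only if it fulfills one of the conditions $(S^i)$, $i\in\{1,2,3\}$.*

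*If it fulfills none of them, then for every $\varepsilon>0$ there are a normal ordering cone $L\supseteq K$ with $\rho(K,L)<\varepsilon$ and a nuclear operator $T$ such that*
$$T(L\setminus\{0\})\subseteq\operatorname{qi}L\qquad\text{and}\qquad r(T)=0 .$$

**Proof.** The sufficiency of the conditions is Corollary 5. Assume that none of them holds, so that in particular $\operatorname{int}K=\emptyset$.

Suppose first that $\operatorname{int}K^*=\emptyset$. Take a unit vector $\varphi_0\in K^{*0}$ and, by Lemma 12, a weak\* null sequence of unit vectors $(\varphi_m)_{m\geq1}\subseteq K^*$. By Remark 1(b) there are unit vectors $x_n\in K$ with $\langle\varphi_0+\dots+\varphi_n,x_n\rangle<2^{-n}$. Thus $M=K$ fulfills $(D)$.

Suppose now that $\operatorname{int}K^*\neq\emptyset$. As $(S^2)$ and $(S^3)$ fail, either $\kappa(V)\geq2$, or $\kappa(V)=1$ and $\operatorname{int}K^{**}=\emptyset$. Lemma 12 and Lemma 11 provide a normal ordering cone $M\supseteq K$ fulfilling $(D)$ with $\rho(K,M)<\varepsilon/2$.

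In both cases $\operatorname{qi}M\supseteq\operatorname{qi}K\neq\emptyset$. Theorem 9 and Lemma 8, applied to $M$, deliver $L$ and $T$ with $\rho(M,L)$ as small as we wish. By Proposition 2(b) we can achieve $\rho(K,L)<\varepsilon$. As $L$ lacks the Krein–Rutman property, $K$ is not stable. ∎

**Remark 5** Call $T$ *irreducible* if $T(K)\subseteq K$ and for all $x\in K\setminus\{0\}$ and $x^*\in K^*\setminus\{0\}$ there is a $j\geq1$ with $\langle x^*,T^jx\rangle>0$. If such an operator has spectral radius $0$, then $\sum_{j\geq1}T^j$ is positivity improving and has spectral radius $0$, too. So the classification is unchanged if, as in [12], one asks that all compact irreducible operators have positive spectral radius.

## 5 Results for particular classes of cones and problems

### 5.1 Lattice cones and self-dual cones

The cone $L$ in Theorem 13 is generating whenever $K$ is. This applies to both classes in the next statement.

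**Corollary 14** *Let $K$ be the positive cone of a separable Banach lattice or a self-dual cone in a separable Hilbert space. Then $K$ is stable if and only if $\operatorname{int}K\neq\emptyset$.*

**Proof.** In both cases $K$ is normal and generating, so Theorem 13 applies by Remark 1(d). For a self-dual cone, $(S^2)$ coincides with $(S^1)$ and $(S^3)$ is impossible.

Let $V$ be a Banach lattice with $\operatorname{int}K=\emptyset$. Being infinite dimensional, it contains a sequence $(x_n)$ of pairwise disjoint positive unit vectors. If $\operatorname{int}K^*\neq\emptyset$, then there is a $c>0$ such that
$$\Big\|\sum_na_nx_n\Big\|=\Big\|\sum_n|a_n|x_n\Big\|\geq c\sum_n|a_n|$$
for all finite sums. Then $V$ contains a copy of $\ell^1$, so $\kappa(V)=\infty$. Hence $(S^2)$ and $(S^3)$ fail. ∎

**Example 2** For $1\leq p<\infty$, the positive cones of $\ell^p$ and $L^p[0,1]$ have the Krein–Rutman property by [12]. By Corollary 14 and Theorem 13, each of them is nevertheless a limit of larger normal and generating ordering cones that lack it.

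**Example 3** The cone $K_{\mathcal J}$ of Example 1 is stable. Its square $K_{\mathcal J}\times K_{\mathcal J}$ is not, because its interior is empty and $\kappa(\mathcal J\times\mathcal J)=2$.

### 5.2 Linear vector optimization problems

Let $K$ be an ordering cone, $T$ a compact positivity improving operator and $\lambda>0$. Consider the vector optimization problem
$$(PV_\lambda)\qquad\operatorname*{QMin}_{x\in K}\,(Tx-\lambda x).$$
After eliminating the multiplier of the cone constraint, its Lagrange type vector dual from [4] becomes
$$(DV_\lambda)\qquad\operatorname*{QMax}_{(v^*,v)\in\mathcal B_\lambda}v,$$
where
$$\mathcal B_\lambda=\{(v^*,v)\in(K^*\setminus\{0\})\times V:\ T^*v^*-\lambda v^*\in K^*,\ \langle v^*,v\rangle\leq0\}.$$
As in [4], a feasible element with objective value $\overline v$ is *quasi-efficient* if no feasible element has its value in $\overline v-\operatorname{qi}K$, for the primal problem, or in $\overline v+\operatorname{qi}K$, for the dual one.

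**Proposition 15** *(a) If $\lambda\leq r(T)$, then $(PV_\lambda)$ and $(DV_\lambda)$ have quasi-efficient solutions with the common objective value $0$.*

*(b) If $\lambda>r(T)$, then $(PV_\lambda)$ has no quasi-efficient solution and $\mathcal B_\lambda=\emptyset$.*

**Proof.** (a) Theorem 1 gives a $\overline v^*\in K^*\setminus\{0\}$ with $T^*\overline v^*=r(T)\overline v^*$, so $(\overline v^*,0)\in\mathcal B_\lambda$. No primal value lies in $-\operatorname{qi}K$, since $\overline v^*$ is nonnegative on all of them. No dual value lies in $\operatorname{qi}K$, by Remark 1(a). Thus $0$ and $(\overline v^*,0)$ are quasi-efficient.

(b) For $\overline x\in\operatorname{qi}K$ the vector $x_0=\sum_{j\geq0}\lambda^{-j-1}T^j\overline x\in K$ satisfies $Tx_0-\lambda x_0=-\overline x$. Adding $x_0$ to any feasible element lowers its value by $\overline x$, so none is quasi-efficient. An element $(v^*,v)\in\mathcal B_\lambda$ would give $0\leq\langle T^*v^*-\lambda v^*,x_0\rangle=-\langle v^*,\overline x\rangle<0$. ∎

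Consequently, $K$ has the Krein–Rutman property exactly when, for each such $T$, the two problems are solvable with a common objective value for some $\lambda>0$. Under the hypotheses of Theorem 13, this solvability holds for all ordering cones close to $K$ if and only if one of the conditions $(S^i)$ is fulfilled.

## 6 Conclusions and further challenges

Among the normal ordering cones that admit positivity improving operators, we have determined those near which the quasi interior can replace the interior in the strong Krein–Rutman theorem. When the interior is empty, the answer depends on whether the codimension of the space in its bidual is zero, one or larger. All the remaining cones are limits of cones for which the theorem fails, and the failure comes from a subspace of $\ell^1$ violating the sum rule (1).

Several questions are left open. The Krein–Rutman property of a single unstable cone is not characterized here: the failure of $(D)$ is sufficient for it, but the positive cone of $\ell^2$ shows that it is not necessary. Normality is not needed in Corollary 5, and we do not know whether it can be removed from the rest of Theorem 13. It would also be interesting to have a classification for positively homogeneous $K$-concave operators, for which $(PV_\lambda)$ becomes a convex vector optimization problem.

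## References

[1] J.M. Borwein, A.S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Mathematical Programming 57, 15–48, 1992.

[2] H.E. Gessesse, V.G. Troitsky, *Invariant subspaces of positive quasinilpotent operators on ordered Banach spaces*, Positivity 12, 193–208, 2008.

[3] J. Glück, M.R. Weber, *Almost interior points in ordered Banach spaces and the long-term behaviour of strongly positive operator semigroups*, Studia Mathematica 254, 237–263, 2020.

[4] S.-M. Grad, E.-L. Pop, *Vector duality for convex vector optimization problems by means of the quasi-interior of the ordering cone*, Optimization 63(1), 21–37, 2014. Preprint title: *Vector duality for convex vector optimization problems with respect to quasi-minimality*.

[5] R.C. James, *Bases and reflexivity of Banach spaces*, Annals of Mathematics 52, 518–527, 1950.

[6] R.C. James, *Weak compactness and reflexivity*, Israel Journal of Mathematics 2, 101–119, 1964.

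[7] M.A. Krasnosel'skii, Je.A. Lifshits, A.V. Sobolev, *Positive linear systems. The method of positive operators*, Heldermann Verlag, Berlin, 1989.

[8] M.G. Krein, M.A. Rutman, *Linear operators leaving invariant a cone in a Banach space*, Uspekhi Matematicheskikh Nauk 3, 3–95, 1948.

[9] E. Matoušková, C. Stegall, *A characterization of reflexive Banach spaces*, Proceedings of the American Mathematical Society 124, 1083–1090, 1996.

[10] N.K. Nikol'skii, *Selected problems of weighted approximation and spectral analysis*, Trudy Matematicheskogo Instituta imeni V.A. Steklova 120, 1974.

[11] R.D. Nussbaum, *Eigenvectors of order-preserving linear operators*, Journal of the London Mathematical Society 58, 480–496, 1998.

[12] B. de Pagter, *Irreducible compact operators*, Mathematische Zeitschrift 192, 149–153, 1986.

[13] I. Sawashima, *On spectral properties of some positive operators*, Natural Science Report of the Ochanomizu University 15, 53–64, 1964.

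[14] H.H. Schaefer, *Some spectral properties of positive linear operators*, Pacific Journal of Mathematics 10, 1009–1019, 1960.

[15] H.H. Schaefer, *Topologische Nilpotenz irreduzibler Operatoren*, Mathematische Zeitschrift 117, 135–140, 1970.

[16] D.W. Walkup, R.J.-B. Wets, *Continuity of some convex-cone-valued mappings*, Proceedings of the American Mathematical Society 18, 229–235, 1967.

[17] C. Zălinescu, *On three open problems related to quasi relative interior*, Journal of Convex Analysis 22, 641–645, 2015.
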